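# A Square-Root Threshold for Co-Clustering by One-Sided Search

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 Related Work · 3 Contribution of this Paper · 4 Hardness for arbitrary algorithms

## 1 Introduction

Co-clustering divides every dimension of an array into groups so that the resulting blocks are nearly constant. Take a table of sales indexed by product, shop, month and many further attributes. The standard approximation algorithm clusters the products, then the shops, and so on, ignoring each time what it did in the other dimensions. Its guarantee worsens with every attribute added: in $d$ dimensions the factor for the squared error is of order $d$.

We ask how much of this loss can be avoided if the dimensions are still treated one at a time. We allow an algorithm to average the data along the partitions it has already chosen, to propose several candidates in each dimension, and to keep the best outcome. We call this a *one-sided search*. With $k$ clusters and polynomially many (at least $k^2$) candidates per dimension, the best ratio of such a search for the squared error is
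$$\min\{d,\sqrt k\},\quad\text{up to factors polylogarithmic in }k.$$
More precisely, we prove the following.

- **Lower bound (Theorem 3).** Every one-sided search with $L$ candidates per dimension has ratio $\Omega(\min\{d,\sqrt{k/\log L}\})$, whatever its computing power. If it never averages, the ratio is $\Omega(d)$ even for $L=e^{k/100}$.
- **Matching algorithm (Theorem 5).** A search with $k^2$ candidates has ratio $O(\min\{d,\sqrt k\log^{3/2}k\})$ and runs in time polynomial in the number of entries. So for a bounded number of clusters the ratio is bounded in all dimensions.
- **Arbitrary algorithms (Theorem 7).** If Goldreich's pseudorandom generator is subexponentially secure, no polynomial-time algorithm has ratio $k^{\delta}$, for some constant $\delta>0$.

### 1.1 Co-Clustering

The input is an array $A\in\mathbb R^{n_1\times\dots\times n_d}$, written out in full with $N=\prod n_j$ entries, and integers $k_j\le n_j$. We assume $n_j\ge2$ and $k=\max k_j\ge2$. A co-clustering partitions each $[n_j]$ into at most $k_j$ clusters. Its *cost* is the mean squared deviation of an entry from the mean of its block, and OPT is the least cost. Ratios refer to this cost; for the Frobenius norm, take square roots. We write $\log$ for $\log_2$.

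A *soft partition* $Q$ of $[n]$ gives each index a probability distribution on a set of labels. Ordinary partitions are a special case. Let $\xi$ be a uniform index and $\lambda$ its random label. For a map $W$ from $[n]$ to a Euclidean space, put
$$V_Q(W)=\mathbb E\,\big|W(\xi)-\mathbb E[W(\xi)\mid\lambda]\big|^2 .$$
This is the one-sided ($k$-means) cost. Its square root is a seminorm in $W$.

Given soft partitions $Q_1,\dots,Q_d$ with $k_1,\dots,k_d$ labels, draw the pairs $(\xi_j,\lambda_j)$ independently. *Averaging* along the first $j$ partitions gives
$$A_j=\mathbb E[A(\xi)\mid\lambda_1,\dots,\lambda_j,\xi_{j+1},\dots,\xi_d].$$
Averaging along any other subset is defined in the same way. The cost of $(Q_1,\dots,Q_d)$ is $\mathbb E(A(\xi)-A_d)^2$. Let $A^{(j)}(i)$ be the slice $\xi_j=i$ of $A_{j-1}$, regarded as a vector in $L^2$ of the other variables.

**Lemma 1.** *(a) The cost of $(Q_1,\dots,Q_d)$ equals $\sum_jV_{Q_j}(A^{(j)})$. The same holds for any other order of the dimensions.*

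*(b) An ordinary co-clustering of no greater cost can be found in polynomial time.*

*Proof.* By independence, $A_j$ is also the conditional expectation of $A(\xi)$ given all the labels and $\xi_{j+1},\dots,\xi_d$. These $\sigma$-fields decrease with $j$, so the differences $A_{j-1}-A_j$ are orthogonal. The $j$th has squared norm $V_{Q_j}(A^{(j)})$. This proves (a).

For (b), freeze the block values. The error is then affine in the label distribution of any one index. Give each index in turn its best single label, and then recompute the block means. □

### 1.2 One-sided search

A *one-sided search of width $L$* is a possibly randomized procedure that grows a tree. Dimensions with $n_j=k_j$ are left in singletons. At each node the procedure does three things.

1. It selects a dimension $j$ not yet treated on the current path, and a subset of the partitions chosen on that path.
2. It receives the pairwise distances between the slices of dimension $j$, after $A$ has been averaged along that subset.
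3. It lists at most $L$ soft partitions of dimension $j$ with $k_j$ labels, one for each child.

Its choices may depend on everything seen on the current path, and its computing time is unlimited. Each leaf carries one partition for every dimension. The search is charged the cost of its best leaf.

## 2 Related Work

Our starting point is the report of Praveen Kumar and Gurjar [KG08]. It extends to three dimensions the algorithm of Anagnostopoulos, Dasgupta and Kumar [ADK08], who obtained the factor $3\alpha$ for matrices.

**Theorem 2 ([KG08]).** *If each dimension of a three-dimensional array is clustered separately within a factor $\alpha$ in the $\ell_p$ norm, the resulting co-clustering is within $5\alpha$ of the optimum in that norm.*

For $p=2$ and a distance-based clustering routine, this is a one-sided search of width one that never averages. Puolamäki, Hanhijärvi and Garriga [PHG08] also analysed it for matrices. Jegelka, Sra and Banerjee [JSB09] treated every $d$ and proved factors of order $d$, both for the squared error and for metric losses. These are the best published polynomial-time guarantees we know for unrestricted $d$.

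For the related problem of Tucker decomposition, Fahrbach and Ghadiri [FG25] showed that three standard algorithms lose a factor $d$, and asked whether polynomial time can do better. Their example sets one error shared by all dimensions against errors private to each. Our lower bound uses the same contrast. It must also hide the shared error, because the search is arbitrary and tries $L^d$ combinations.

Our algorithm borrows four ideas:

- projecting after each dimension, as in [VVM12];
- charging each loss to a decrease of the optimal error, as in the local-ratio method [BE85];
- ball growing [Awe85];
- a split into heavy and light items, as in square-root sketches of set functions such as [GHIM09].

Section 4 follows Applebaum's use of local generators for densest sub-hypergraph [App13], and passes through the minimum union problem studied in [CDM17].

## 3 Contribution of this Paper

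### 3.1 A lower bound for one-sided search

**Theorem 3.** *Let $d,k,L\ge2$. In each case below there is a distribution on $d$-dimensional arrays, with all $k_j=k$, all $n_j\le2k$ and $\mathrm{OPT}>0$, on which the stated event has probability at least $4/5$.*

*(a) For any one-sided search of width $L$, every leaf costs at least $10^{-3}\min\{d,\sqrt{k/\ln L}\}\cdot\mathrm{OPT}$.*

*(b) If $\ln L\le k/100$, then for any one-sided search of width $L$ that never averages, every leaf costs at least $10^{-3}d\cdot\mathrm{OPT}$.*

In each active dimension, $s$ out of about $k/2$ pairs of indices must be merged. One hidden choice of pairs destroys only a component common to all dimensions, so it is paid for once. All other merges are paid for separately. We take $s$ large enough that the hidden pairs cannot be guessed, and small enough that blind merging rarely hits them.

*Proof of (a).* Let $h=\lfloor\min\{d,\sqrt{k/\ln L}\}/100\rfloor$. If $h<10$, the claim follows from Lemma 1(b), so assume $h\ge10$. Choose an integer $s\in[8h\ln L,\,8h\ln L+2]$ with $k+s$ even, and put $K=(k+s)/2$. Since $k\ge10^4h^2\ln L$,
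$$K\ge500hs,\qquad h\ln L+\ln10\le s/4. \tag{1}$$

**The array.** The first $h$ dimensions are *active*. Each has $2K$ indices, arranged in $K$ pairs. For a pair $v$, let $\chi_v$ equal $\sqrt K$ on both of its indices, and let $\psi_v$ equal $\sqrt K$ on the first and $-\sqrt K$ on the second. Both vanish elsewhere. These $2K$ functions form an orthonormal basis for the uniform measure. Put $\psi_0\equiv1$.

Independently for each active $j$, draw the following *hidden data*: a uniform $s$-subset $S_j\subset[K]$, and independent weights $y_{jv}$, uniform on $[\frac12,1]$ for $v\in S_j$ and uniform on $[\frac14,1]$ otherwise. Let $\pi_j$ be the probability vector on $\{0,\dots,K\}$ that gives mass $y_{jv}/s$ to each $v\in S_j$ and the remaining mass to $0$.

Consider the vector-valued function of $(\xi_1,\dots,\xi_h)$ with these coordinates:

- (i) $\chi_v(\xi_j)$, for all active $j$ and all $v$;
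- (ii) $\sqrt{y_{jv}}\,\psi_v(\xi_j)$, for all active $j$ and all $v\notin S_j$;
- (iii) $\sqrt s\,\prod_{j\le h}\sqrt{\pi_j(\omega_j)}\,\psi_{\omega_j}(\xi_j)$, for all $\omega\in\{0,\dots,K\}^h$.

There are at most $2Kh+(K+1)^h\le k^{d-h}$ coordinates. Index them by the other $d-h$ dimensions, each of size $k$, and pad with zeros. Those dimensions stay in singletons. After a common rescaling, costs and squared distances are therefore sums over the coordinates.

Keeping the pairs of $S_j$ together and splitting the others uses $2K-s=k$ clusters. This fits (i) and (ii) exactly, and the coordinates (iii) have total squared norm $s$. Hence $\mathrm{OPT}\le s$. Also $\mathrm{OPT}>0$, since an active dimension has $2K>k$ distinct slices.

**What the search sees.** Fix a path, with partitions $Q_j$, and put
$$t_{jv}=V_{Q_j}(\psi_v)\in[0,1],\qquad T_j=\sum_{v=1}^Kt_{jv},\qquad Y_j=\sum_{v\in S_j}t_{jv}.$$
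After averaging along a set $J$ of other dimensions, the squared distance between slices $i$ and $i'$ of dimension $j$ is
$$\sum_v(\chi_v(i)-\chi_v(i'))^2+\sum_v\tilde y_v(\psi_v(i)-\psi_v(i'))^2. \tag{2}$$
Here $\tilde y_v=y_{jv}$ for $v\notin S_j$. For $v\in S_j$, the product form of (iii) gives $\tilde y_v=\sigma y_{jv}$, where
$$\sigma=\prod_{l\in J}\Big(1-\sum_{v\in S_l}\pi_l(v)t_{lv}\Big)\ge1-\frac1s\sum_{l\in J}Y_l .$$
Call a step of the path *early* if the $Y_l$ of the preceding steps sum to at most $s/2$. At an early step $\sigma\in[\frac12,1]$ for every set $J$ of preceding dimensions, and so all $\tilde y_v\ge\frac14$.

**The cost of an early step.** Conditional expectation given one of $k$ labels is a contraction of rank at most $k$. The squared norms of the images of an orthonormal basis thus sum to at most $k$. It follows that
$$G_j:=\sum_vV_{Q_j}(\chi_v)+T_j\ge2K-k=s. \tag{3}$$
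By (2) and Lemma 1(a), an early step contributes at least
$$G_j/4\ge\max\{s,T_j\}/4 \tag{4}$$
to the cost of the leaf.

**The hidden pairs are rarely hit.** Fix the coins of the search, pad all lists to length $L$ by repetition, and fix a leaf address in $[L]^h$. Consider an early step on this path, and condition on the hidden data of the dimensions already treated. This determines $j$, $J$ and $\sigma$, while the hidden data of dimension $j$ keep their original distribution.

Condition also on $\tilde y$. By (2), this determines $Q_j$. Since $[\sigma/2,\sigma]\subset[\frac14,1]$, the joint density of $(S_j,\tilde y)$ is the same for all $s$-subsets of
$$U=\{v:\tilde y_v\in[\sigma/2,\sigma]\},$$
and is zero for all other sets. So $S_j$ is a uniform $s$-subset of $U$. Maclaurin's inequality, together with $e^t\le1+2t$ on $[0,1]$, gives
$$\mathbb E\,e^{Y_j}\le\Big(\frac1{|U|}\sum_{v\in U}e^{t_{jv}}\Big)^s\le\exp(2sT_j/|U|). \tag{5}$$

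Call an early step *counted* if $|U|\ge K/8$. This is decided by the data on which we conditioned. Applying (5) step by step,
$$\mathbb E\exp\sum_{\text{counted}}(Y_j-16sT_j/K)\le1 .$$
Now use Markov's inequality, a union bound over the $L^h$ addresses, and (1). With probability at least $0.9$, every path satisfies
$$\sum_{\text{counted}}Y_j\le\frac{16s}K\sum_{\text{counted}}T_j+\frac s4. \tag{6}$$

Cut $[\frac14,1]$ into six intervals of length $\frac18$. The number of $v\notin S_j$ with $y_{jv}$ in a given interval has mean at least $0.16K$ and variance at most $K/6$. By Chebyshev's inequality, all $6h$ of these numbers are at least $K/8$, except with probability at most $820h/K<0.1$. The interval $[\sigma/2,\sigma]$ contains one of the six whenever $\sigma\in[\frac12,1]$. So with probability at least $4/5$, inequality (6) holds and every early step on every path is counted.

**Conclusion.** Take any path. If all its $h$ steps are early, it costs at least $hs/4$ by (4). Otherwise the $Y_j$ of its early steps sum to more than $s/2$. By (6), their $T_j$ then sum to at least $K/64$. By (4) and (1), the path costs at least $K/256\ge hs/4$. In both cases the ratio is at least $h/4$, which proves (a). □

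*Proof of (b).* We may assume $d\ge30$. Use the same array with $h=\lfloor d/3\rfloor$, all $y_{jv}=1$, and an integer $s\in[k/8-2,k/8]$ with $k+s$ even. The coordinates still fit into the last $d-h$ dimensions. Since $k\ge100\ln L$, we have $s\ge6$, $\ln L\le s/9$ and $K\ge4s$.

Without averaging, (2) does not depend on the sets $S_j$, so neither does the tree. Thus (5) holds with $U=[K]$. As before, with probability at least $0.9$ every leaf satisfies
$$\sum_jY_j\le\tfrac12\sum_jT_j+h\ln L+\ln10\le\tfrac12\sum_jG_j+hs/4 .$$
The coordinates (i) and (ii) alone cost $\sum_j(G_j-Y_j)$. By (3) this is at least $hs/4$, while $\mathrm{OPT}\le s$. □

### 3.2 Higher dimensional Co-Clustering with short lists

We first describe the candidates for one dimension. Put $\rho=\sqrt k\log^{3/2}k$. Let $X$ be a family of $n$ points, let $Q_0$ partition them into at most $k$ nonempty clusters, and let $c=V_{Q_0}(X)$. Write $m_a$ for the fraction of the points in cluster $a$, and $m(\cdot)$ for total mass. For any map $W$ on $[n]$, write $W_a$ for its mean on cluster $a$. For a nonnegative matrix $f$ indexed by the clusters, put
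$$D_f(W)=\sum_{a,b}f_{ab}|W_a-W_b|^2 .$$

Call $f$ a *flow* if, for every $a$, row $a$ and column $a$ each sum to at most $m_a/2$. A flow defines a soft partition $Q_f$. A point of cluster $a$ receives the label $b\ne a$ with probability $f_{ab}/m_a$, and otherwise keeps the label $a$.

A *level* is a number $R=2^i$ with $i\in\mathbb Z$. Cluster $a$ is *present* at level $R$ if $m_aR\ge c/k$. A present cluster is *light* if $m_aR<c/\rho$, and *heavy* otherwise. Each cluster is light at $O(\log k)$ levels.

At level $R$, join two present clusters by an edge if $|X_a-X_b|^2\le R$. We need $O(\log k)$ partitions of the present clusters into *cells* of squared diameter $O(R\log^2k)$, such that every edge lies inside some cell.

To obtain them, grow a breadth-first ball until the edges leaving it are no more numerous than the edges inside it. Remove the ball as a cell and continue. The number of inside edges more than doubles at each growth step, so the radius is $O(\log k)$ hops. The resulting partition covers at least half of the edges. Repeat on the uncovered edges.

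---

**Algorithm 1** `Candidates(X, Q₀)`

**Require:** Points $X$ and a partition $Q_0$ into at most $k$ clusters.

**Ensure:** At most $k^2$ soft partitions, each with at most $k$ labels.

1. List $Q_0$.
2. For each unordered pair $\{a,b\}$ of distinct clusters, list $Q_f$ for the flow whose only nonzero entry is $f_{ab}=\min(m_a,m_b)/2$.
3. Set $F=0$. Construct the cells at every level that has a light cluster. For each cell $C$, each light $a\in C$ and each $u\in C$, add $m_am_u/m(C)$ to $F_{au}$.
4. If $F\neq0$, list $Q_{F/\Lambda}$, where $\Lambda\ge1$ is the least number for which $F/\Lambda$ is a flow.
5. **return** the list.

---

**Algorithm 2** `Branch-Co-Cluster(A, k₁, …, k_d)`

**Require:** The array $A$ and a $\beta$-approximation routine for $k$-means.

**Ensure:** A co-clustering of $A$.

1. Treat the dimensions in order. If $k_j=1$ or $k_j=n_j$, use the single cluster or the singletons, respectively.
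2. Otherwise, at a node with partitions $Q_1,\dots,Q_{j-1}$, compute a $\beta$-approximate clustering $Q_0$ of $A^{(j)}$ with $k_j$ clusters. Create one child for each member of `Candidates`$(A^{(j)},Q_0)$, run with $k_j$ in place of $k$.
3. **return** the best leaf, rounded by Lemma 1(b).

---

Algorithm 1 uses only pairwise distances. A constant $\beta$ is also attainable from pairwise distances in polynomial time [JV01]. With that routine, steps 1 and 2 form a one-sided search of width $k^2$.

### 3.3 Proof of correctness of the algorithm `Branch-Co-Cluster`

The main lemma says that a map which varies little under the candidates also varies little under every good partition of $X$.

**Lemma 4.** *Let $Z$ map $[n]$ to a Euclidean space, and let $\eta\ge0$. Suppose that $V_Q(Z)\le\eta V_Q(X)$ for every $Q$ listed by Algorithm 1. Then every partition $P$ of $[n]$ satisfies*
$$V_P(Z)\le C_0\,\eta\rho\,\big(c+V_P(X)\big),$$
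*where $C_0$ is an absolute constant.*

*Proof.* **What the candidates test.** Every flow $f$ and every map $W$ satisfy
$$V_{Q_0}(W)+\tfrac12D_f(W)\le V_{Q_f}(W)\le V_{Q_0}(W)+D_f(W). \tag{7}$$
Indeed, the label is independent of the point given its cluster. So $V_{Q_f}(W)-V_{Q_0}(W)$ is the weighted scatter of the cluster means within the labels. Using $W_b$ as the centre for label $b$ gives the upper bound. For the lower bound, recall that points $w_i$ with masses $\mu_i$ have scatter $\sum_{i<i'}\mu_i\mu_{i'}|w_i-w_{i'}|^2/\sum_i\mu_i$. Cluster $b$ supplies at least half of the mass of label $b$, and we keep only the pairs involving it.

Applying (7) and the hypothesis to steps 2 and 4 gives
$$|Z_a-Z_b|^2\le2\eta\Big(|X_a-X_b|^2+\frac{2c}{\min(m_a,m_b)}\Big), \tag{8}$$
$$D_F(Z)\le2\eta\big(\Lambda c+D_F(X)\big). \tag{9}$$

**Reduction to pairs of clusters.** Put $e=c+V_P(X)$ and
$$w_{ab}=\sum_{I\in P}\frac{m(a\cap I)\,m(b\cap I)}{m(I)} .$$
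The matrix $w$ is symmetric, with row sums $m_a$. If $\bar W$ replaces each value of $W$ by its cluster mean, then $V_P(\bar W)=D_w(W)/2$ and $V_P(W-\bar W)\le V_{Q_0}(W)$. The triangle inequality and step 1 now give
$$V_P(Z)\le2\eta c+D_w(Z),\qquad D_w(X)\le4e. \tag{10}$$
It remains to show that $D_w(Z)=O(\eta\rho e)$. For $c=0$ this follows from (8), so assume $c>0$.

For $a\ne b$, let $R_{ab}$ be the least level that is at least $|X_a-X_b|^2+c/(k\min(m_a,m_b))$. At this level $a$ and $b$ are present and adjacent. Moreover,
$$\sum_{a\ne b}w_{ab}R_{ab}\le2D_w(X)+\frac{2c}k\sum_{a,b}w_{ab}\Big(\frac1{m_a}+\frac1{m_b}\Big)\le12e. \tag{11}$$

**Heavy pairs.** Suppose that $a$ and $b$ are heavy at level $R$, and are either adjacent or in a common cell. Then $|X_a-X_b|^2=O(R\log^2k)=O(\rho R)$ and $c/\min(m_a,m_b)\le\rho R$. By (8),
$$|Z_a-Z_b|^2=O(\eta\rho R). \tag{12}$$
By (11), the pairs with both ends heavy at level $R_{ab}$ contribute $O(\eta\rho e)$ to $D_w(Z)$.

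**The size of $F$.** Row $a$ of $F$ gains $m_a$ from each partition at each level where $a$ is light. Its sum is therefore $O(m_a\log^2k)$.

At level $R$ the light clusters have total mass at most $kc/R$. So one partition adds at most $\min\{m_u,kc/R\}$ to column $u$, and adds nothing unless $R\ge c/(km_u)$. There are $O(\log k)$ levels between $c/(km_u)$ and $kc/m_u$. At higher levels the bounds sum geometrically to at most $2m_u$. Thus column $u$ sums to $O(m_u\log^2k)$, and $\Lambda=O(\log^2k)$.

The sum of $m_aR$ over the levels where $a$ is light is at most $2c/\rho$. The bounds on the diameters and on the number of partitions then give
$$D_F(X)=O\big(k\,(c/\rho)\log^3k\big)=O(\rho c).$$
From (9) we conclude that
$$D_F(Z)=O(\eta\rho c). \tag{13}$$

**Pairs with a light end.** Assign each remaining pair to a cell of level $R_{ab}$ that contains both ends. Fix a cell $C$ of level $R$. Let $M_\ell$ and $M_h$ be the masses of its light and heavy clusters, and let $\bar z$ be the mass-weighted mean of the $Z_u$ over $C$. The contribution of $C$ to $D_F(Z)$ is
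$$\Gamma_C=\sum_{a\in C\text{ light}}m_a|Z_a-\bar z|^2+\frac{M_\ell}{m(C)}\sum_{u\in C}m_u|Z_u-\bar z|^2 .$$

If $a$ and $b$ are both light, use $|Z_a-Z_b|^2\le2|Z_a-\bar z|^2+2|Z_b-\bar z|^2$. Since $w$ has row sums $m_a$, such pairs contribute at most $4\Gamma_C$ to $D_w(Z)$.

For pairs with $a$ light and $b$ heavy, let $u$ be the heavy cluster of $C$ with $Z_u$ nearest to $\bar z$. The second sum in $\Gamma_C$ shows that
$$\min(M_\ell,M_h)\,|Z_u-\bar z|^2\le2\Gamma_C.$$
The total weight $w_{ab}$ of these pairs is at most $\min(M_\ell,M_h)$. Summing over them,
$$\begin{aligned}\sum w_{ab}|Z_a-Z_b|^2&\le3\sum w_{ab}\big(|Z_a-\bar z|^2+|\bar z-Z_u|^2+|Z_u-Z_b|^2\big)\\&\le9\Gamma_C+O(\eta\rho)\sum w_{ab}R_{ab},\end{aligned}$$
where the last term comes from (12). The reversed pairs contribute the same amount.

Now sum over all cells and use $\sum_C\Gamma_C=D_F(Z)$, (11) and (13). This gives $D_w(Z)=O(\eta\rho e)$, and (10) completes the proof. □

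**Theorem 5.** *Given a polynomial-time $\beta$-approximation for $k$-means, `Branch-Co-Cluster` runs in time polynomial in the size of the full array, with an exponent independent of $d$ and $k$. Its best leaf, and hence its output, has cost*
$$O\big(\beta\min\{d,\sqrt k\log^{3/2}k\}\big)\cdot\mathrm{OPT}.$$

*Proof.* The tree has at most $\prod k_j^2\le N^2$ leaves and depth $d\le\log N$. Each node takes polynomial time.

Let $P_1,\dots,P_d$ be an optimal co-clustering and $B$ its array of block means. Put $Z=A-B$, so that $\mathbb EZ^2=\mathrm{OPT}$. Whatever partitions are used in the earlier dimensions, $B^{(j)}$ is constant on the clusters of $P_j$. Hence, at every node,
$$c\le\beta V_{P_j}(A^{(j)})=\beta V_{P_j}(Z^{(j)})\le\beta\,\mathrm{OPT}. \tag{14}$$
By Lemma 1(a), the path that always takes $Q_0$ costs at most $\beta d\cdot\mathrm{OPT}$.

We claim that every node has a child $Q$ with
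$$V_Q(A^{(j)})\le C_0(1+\beta)\rho\,V_Q(Z^{(j)}). \tag{15}$$
This is clear if $k_j=1$, where $Q=P_j$. It is also clear if $c=0$, which includes the case $k_j=n_j$.

Otherwise (7) shows that $V_Q(A^{(j)})>0$ for all candidates. Let $\eta$ be the largest value of $V_Q(Z^{(j)})/V_Q(A^{(j)})$ among them. Lemma 4 and (14) give
$$0<V_{P_j}(Z^{(j)})\le C_0\,\eta\rho\,(1+\beta)\,V_{P_j}(Z^{(j)}).$$
So $\eta\ge1/(C_0(1+\beta)\rho)$, which is (15).

Follow such children from the root to a leaf. Applying Lemma 1(a) first to $A$ and then to $Z$, the cost of this leaf is
$$\sum_jV_{Q_j}(A^{(j)})\le C_0(1+\beta)\rho\sum_jV_{Q_j}(Z^{(j)})\le C_0(1+\beta)\rho\;\mathbb EZ^2 .\qquad\square$$

**Corollary 6.** *For $1\le p\le2$, co-clustering in the $\ell_p$ norm can be approximated within $O(\min\{d,\sqrt k\log^{3/2}k\}^{1/p})$, using polynomially many arithmetic operations and $p$th powers.*

*Proof.* The algorithm and its proof apply unchanged to entries in a Hilbert space, and need only the distances between entries. By Schoenberg's theorem [Sch38], there is a map $\phi$ from $\mathbb R$ to a Hilbert space with $|\phi(a)-\phi(b)|^2=|a-b|^p$.

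Let $a,a'$ be independent uniform entries of a block. The variance of $\phi(a)$ is $\frac12\mathbb E|a-a'|^p$, and
$$\min_\mu\mathbb E|a-\mu|^p\le\mathbb E|a-a'|^p\le2^p\min_\mu\mathbb E|a-\mu|^p .$$
So the cost for $\phi(A)$ is within a constant factor of the mean $p$th-power error for $A$. Apply Theorem 5 to $\phi(A)$. □

## 4 Hardness for arbitrary algorithms

Theorem 3 is unconditional, but it restricts how the array is read. We now show that, under a cryptographic assumption, some power of $k$ is necessary for every polynomial-time algorithm. The assumption is that Goldreich's generator [Gol00, App13] has polynomial stretch and subexponential security.

**Assumption G.** There are $D\ge2$, a predicate $\Pi:\{0,1\}^D\to\{0,1\}$ and $\epsilon\in(0,1)$ for which the following holds for all large $n$. Draw $\lceil n^{1+\epsilon}\rceil$ independent uniform $D$-tuples $e$ of distinct elements of $[n]$, and a uniform seed $x\in\{0,1\}^n$. Given the tuples, no circuit of size $2^{n^\epsilon}$ distinguishes the bits $\Pi(x_{e_1},\dots,x_{e_D})$ from uniform bits with advantage $1/\log^2n$.

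**Theorem 7.** *Under Assumption G there is $\delta>0$ such that, for every $1\le p<\infty$, no randomized polynomial-time algorithm approximates the $p$th power of the $\ell_p$ co-clustering error within $k^\delta$. Here $d$ and $k$ are part of the input.*

*Proof.* Let $\kappa=\epsilon/(10D)$, and let $q=2^t$ be the largest power of two not exceeding $n^\kappa$. Put
$$m=4nq^{2D+1},\qquad g=(q/4)^{1/D},\qquad\Sigma=\{0,1\}^t .$$
Keep $m\le n^{1+\epsilon}$ of the tuples and use $t$ independent seeds, so that each tuple $e$ receives a value $b_e\in\Sigma$. By a hybrid argument, circuits of size $2^{n^{\epsilon/2}}$ distinguish these values from uniform ones with advantage $o(1)$.

**A set system.** The universe is $[n]\times\Sigma$. For each tuple $e$, and each $\alpha\in\Sigma^D$ that $\Pi$ maps bitwise to $b_e$, include the set $\{(e_i,\alpha_i):i\le D\}$. Sets are counted with multiplicity. In the pseudorandom case, the seeds select $m$ sets whose union has at most $n$ elements.

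In the uniform case, fix a subset $U$ of the universe with $|U|\le gn$. The numbers of sets inside $U$ that come from the different tuples are independent. Each lies in $[0,q^D]$ and, for large $n$, has mean at most $2g^D/q=\frac12$. By Hoeffding's inequality, their sum reaches $m$ with probability at most $\exp(-m/(2q^{2D}))=e^{-2nq}$. There are at most $2^{nq}$ choices of $U$. So with probability $1-o(1)$, any $m$ of the sets have a union larger than $gn$.

In both cases, with probability $1-o(1)$ each element of $[n]$ lies in at most $2Dm/n$ tuples; we reject if this fails. Greedy colouring then splits the sets into $h=O(q^{3D+1})=O(n^{0.4\epsilon})$ classes of pairwise disjoint sets. Let class $j$ contain $r_j$ sets.

**The array.** Dimension $0$ is indexed by the universe and is allowed $nq$ clusters. Dimension $j\in[h]$ has one pair of indices for each set of class $j$, with signs $+1$ and $-1$. It also has one spare pair, with both signs $+1$.

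The *box* of an element $u$ is a product of pairs, one from each dimension $j\in[h]$. It uses the pair of the class-$j$ set containing $u$, or the spare pair if there is no such set. In slice $u$, put the product of the signs on this box and $0$ elsewhere. Then number the pairs of each dimension, and add to every entry $H=2^{h+2}nq$ times the sum of its $h$ pair numbers.

For each integer vector $(s_j)$ with $0\le s_j\le r_j$ and $\sum s_j=m$, form the instance with $k_j=2r_j+1-s_j$. We measure errors as sums of $p$th powers.

In the pseudorandom case, let $s_j$ count the selected sets in class $j$. Keep their pairs and the spare pairs together, split all other pairs, and use singletons in dimension $0$. Only the boxes of elements in the union have nonzero error, so the total is at most $2^hn$.

Conversely, take a co-clustering of any of these instances with error at most $2^hgn$. No cluster meets two different pairs, since some block would then contain two entries differing by at least $H-2$. Hence at least $s_j$ sets of class $j$ have their pair kept together, and at least $m$ sets in all.

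Refine dimension $0$ to singletons, which cannot raise the error. If $u$ belongs to one of these sets, every block in its box has equally many signs $+1$ and $-1$. That box then has error $2^h$. So the union of these sets has at most $gn$ elements.

**The distinguisher.** For large $n$ we have $k\le n^2$, so $\delta=\kappa/(3D)$ gives $k^\delta<g$. Run the supposed algorithm on all the instances. Accept if some output keeps together the pairs of at least $m$ sets, and these sets have a union of size at most $gn$.

This test accepts with probability at least $2/3-o(1)$ in the pseudorandom case, and $o(1)$ in the uniform case. The number of instances and their sizes are $2^{O(h\log n)}$. So the test is a circuit of size below $2^{n^{\epsilon/2}}$, a contradiction. □

Three questions remain open. For width $k^2$ and large $d$, Theorems 3 and 5 differ by a factor $O(\log^2k)$. Theorem 3 does not cover algorithms that return to a dimension, share information between branches, or improve a leaf by reading the array again. Finally, the exponent $\delta$ in Theorem 7 is small, and we do not know whether an unrestricted polynomial-time algorithm can achieve an exponent below $1/2$.

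## References

[ADK08] A. Anagnostopoulos, A. Dasgupta and R. Kumar, *Approximation algorithms for co-clustering*, PODS 2008. Journal version: Theory of Computing 8:597–622, 2012.

[App13] B. Applebaum, *Pseudorandom generators with long stretch and low locality from random local one-way functions*, SIAM J. Comput. 42(5), 2013.

[Awe85] B. Awerbuch, *Complexity of network synchronization*, J. ACM 32(4), 1985.

[BE85] R. Bar-Yehuda and S. Even, *A local-ratio theorem for approximating the weighted vertex cover problem*, Annals of Discrete Mathematics 25, 1985.

[CDM17] E. Chlamtáč, M. Dinitz and Y. Makarychev, *Minimizing the union: tight approximations for small set bipartite vertex expansion*, SODA 2017. arXiv:1611.07866.

[FG25] M. Fahrbach and M. Ghadiri, *A tight lower bound for the approximation guarantee of higher-order singular value decomposition*, arXiv:2508.06693, 2025.

[GHIM09] M. Goemans, N. Harvey, S. Iwata and V. Mirrokni, *Approximating submodular functions everywhere*, SODA 2009.

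[Gol00] O. Goldreich, *Candidate one-way functions based on expander graphs*, ECCC TR00-090, 2000.

[JSB09] S. Jegelka, S. Sra and A. Banerjee, *Approximation algorithms for tensor clustering*, ALT 2009. See also arXiv:0812.0389.

[JV01] K. Jain and V. Vazirani, *Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation*, J. ACM 48(2), 2001.

[KG08] K. N. Praveen Kumar and R. Gurjar, *Approximation algorithms for co-clustering*, CS618 project report, IIT Kanpur, 2008.

[PHG08] K. Puolamäki, S. Hanhijärvi and G. C. Garriga, *An approximation ratio for biclustering*, Information Processing Letters 108:45–49, 2008.

[Sch38] I. J. Schoenberg, *Metric spaces and positive definite functions*, Trans. Amer. Math. Soc. 44, 1938.

[VVM12] N. Vannieuwenhoven, R. Vandebril and K. Meerbergen, *A new truncation strategy for the higher-order singular value decomposition*, SIAM J. Sci. Comput. 34(2), 2012.
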